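# Horn minimization and superredundancy: Short proofs by truth assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a Horn formula has an equivalent CNF formula with at most $k$ literal occurrences is NP-hard. This known theorem is given a short direct proof. A graph is translated into one clause per vertex plus one further clause, and the lower bound on size is read off assignments with at most three false variables. Hardness follows even for definite Horn formulae where no two clauses share their head. A similar argument characterizes the superirredundant clauses of Liberatore. It gives short proofs of his one-step criterion and of his lemmas on substitution and splitting, under their original assumptions.

## 1 Introduction

An instance of Horn minimization is a Horn formula $A$ with an integer $k$. The question is whether some CNF formula equivalent to $A$ has at most $k$ literal occurrences. The problem is NP-hard [9, 5, 15], as are its relatives for functional dependencies and directed hypergraphs [17, 2]. A recent overview is in [6]. The laborious half of a hardness proof is the lower bound, which has to hold for every equivalent formula, however little it resembles $A$.

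Liberatore [15] obtains this bound through superirredundancy. A clause is superirredundant when the rest of the resolution closure does not entail it, and such a clause survives every minimization. His development has two long proofs.

- The **hardness theorem** [15, Theorem 5] is proved by a reduction from satisfiability with six families of variables. Most clauses are shown superirredundant. The possible replacements of the others are then classified by following their resolution derivations.
- The **one-step criterion** [15, Lemma 9], on which that proof depends, says that the only resolvents that matter are those of the clause with the original formula. It is proved by rearranging resolution trees, with several cases and a termination measure.

This article proves both in full by evaluating clauses on a few assignments. The hardness theorem is Theorem 2 below. Its proof uses only the definitions of Section 2.1 and the NP-hardness of vertex cover. The criterion is part of Theorem 1, which is no longer needed for hardness.

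The reduction has two kinds of clauses: each vertex is implied by its neighbors, and a new variable $t$ is implied by all vertices. The path with edges $uv$ and $vw$ becomes

$$\{v \to u,\ \ uw \to v,\ \ v \to w,\ \ uvw \to t\}.$$

The first three clauses cannot be shortened. The body of the last can be replaced by any vertex cover, here by $v$ alone, and by nothing smaller.

The closest earlier work is in database theory. Encoding vertex covers as keys, by letting neighbors imply a vertex, is due to Lucchesi and Osborn [16]. Deriving the hardness of minimization from that of finding a smallest key is due to Maier [17]. Adaricheva and Nation [1] also encode a covering problem in the body of a single implication. Counting clauses through assignments that no single implicate can exclude together is the method of essential sets [4, 10].

What is added here is that the clauses of Lucchesi and Osborn are incompressible as they stand, and that the edges of the graph certify it. Other proofs need a separate device to hold part of the formula still. Examples are a decomposition theorem [5], padded bodies together with the theory of canonical bases [3], and clause splitting together with superirredundancy [15]. The present proof needs none of them. It does not use resolution, prime implicates or forward chaining either.

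Theorem 1 also has classical ingredients. Its condition on assignments adapts the adjacency test for essential prime implicants on Karnaugh maps. The one-step criterion resembles the consensus test for essential primes in Espresso [8]. Flipping a literal to obtain a false resolvent is the standard argument for blocked clauses and their generalizations [13, 11].

Section 2 fixes the notation. Section 3 characterizes superirredundancy, and Section 4 applies the characterization to splitting. Section 5 proves the hardness theorem and can be read right after Section 2.1. Section 6 concludes.

## 2 Preliminaries

### 2.1 Formulae

A clause is a finite set of literals, read as their disjunction. A formula is a finite set of clauses, read as their conjunction. As in [15], tautologies are not allowed: no clause contains both a literal and its negation. Assignments give a value to every variable, including those that do not occur in the formula at hand.

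**Definition 1.** The size of a formula $F$ is $\|F\| = \sum_{c \in F} |c|$. A formula is minimal if no equivalent formula has smaller size.

A clause is Horn if it has at most one positive literal, and definite if it has exactly one. A definite clause is written $P \to y$. Its head $y$ is the positive literal, and its body $P$ is the set of the negated variables. Since tautologies are excluded, $y \notin P$. A formula is single-head if its clauses are definite and have different heads [14].

### 2.2 Resolution

Let $c$ and $d$ be clauses with $l \in c$ and $\neg l \in d$. They resolve on $l$ if $(c \setminus \{l\}) \cup (d \setminus \{\neg l\})$ is not a tautology. This clause is then their resolvent. It is entailed by $\{c,d\}$ and does not mention the variable of $l$.

**Definition 2.** The set of the resolvents of $c$ with the clauses of $F$ is $\mathrm{resolve}(c,F)$. The smallest superset of $F$ closed under resolution is $\mathrm{ResCn}(F)$.

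Every model of $F$ satisfies $\mathrm{ResCn}(F)$. The completeness of resolution is not used anywhere below.

If a literal $l$ is false in an assignment $M$, then $M^l$ is the assignment that makes $l$ true and agrees with $M$ on all other variables.

**Lemma 1.** *Let $M$ falsify a clause $c$, and let $l \in c$. If a clause $d$ is true in $M$ and false in $M^l$, then $\neg l \in d$, and $c$ and $d$ resolve on $l$ into a clause that is false in $M$.*

*Proof.* The only literal that is true in $M$ and false in $M^l$ is $\neg l$. It is therefore in $d$, and all other literals of $d$ are false in $M$. As a result, $M$ falsifies $(c \setminus \{l\}) \cup (d \setminus \{\neg l\})$, which for this very reason is not a tautology. ∎

## 3 Superredundancy

### 3.1 Definitions

**Definition 3** ([15])**.** A clause $c \in F$ is superredundant in $F$ if $\mathrm{ResCn}(F) \setminus \{c\} \models c$, and superirredundant otherwise.

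The closure may be exponentially larger than $F$. The next notion refers to $F$ only.

**Definition 4.** A witness of a clause $c \in F$ is an assignment $M$ such that:

- (a) $M$ falsifies $c$ and no other clause of $F$;
- (b) $M^l$ satisfies $F$ for every $l \in c$.

### 3.2 Equivalent conditions

The equivalence of the first two conditions below is the one-step criterion [15, Lemma 9]. Passing through the third is what shortens its proof.

**Theorem 1.** *The following are equivalent for every formula $F$ and clause $c \in F$:*

1. *$c$ is superirredundant in $F$;*
2. *$(F \setminus \{c\}) \cup \mathrm{resolve}(c,F) \not\models c$;*
3. *$c$ has a witness in $F$.*

*Proof.* *1 implies 2.* Each resolvent of $c$ lacks a literal of $c$. The formula in Condition 2 is therefore a subset of $\mathrm{ResCn}(F) \setminus \{c\}$.

*2 implies 3.* Let $M$ satisfy the formula in Condition 2 and falsify $c$. Then (a) holds. Suppose that $M^l$ falsifies $d \in F$ for some $l \in c$. Then $d \neq c$, so $M$ satisfies $d$. By Lemma 1, $M$ falsifies a clause of $\mathrm{resolve}(c,F)$, contrary to its choice. This proves (b).

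*3 implies 1.* Let $M$ be a witness. Since it falsifies $c$, it is enough to show that every clause of $\mathrm{ResCn}(F)$ either is $c$ or is true in $M$. This holds for the clauses of $F$ by (a). Inductively, let $r$ be the resolvent of two clauses of $\mathrm{ResCn}(F)$ for which it holds.

If neither is $c$, then $M$ satisfies both, and therefore $r$. If one is $c$, the resolution is on some $l \in c$. By (b), $M^l$ satisfies $F$, and therefore $r$. Since $r$ does not mention the variable of $l$, it is also true in $M$. ∎

Neither requirement on a witness can be dropped. The formula $\{a,\ \neg a \vee b,\ a \vee \neg b\}$ of [15] shows this with its superredundant clause $a$. Setting both variables to false meets (a) but not (b). Setting only $a$ to false meets (b) but not (a).

### 3.3 Minimality and substitution

A witness shows directly why a superirredundant clause survives minimization [15, Lemma 2].

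**Lemma 2.** *A superirredundant clause $c$ of $F$ belongs to every minimal formula $B$ equivalent to $F$.*

*Proof.* A witness $M$ of $c$ falsifies $F$, and hence some $d \in B$. For each $l \in c$, the assignment $M^l$ satisfies $F$ and hence $d$, which forces $l \in d$. Thus $c \subseteq d$. Since $B \models c$, replacing $d$ with $c$ preserves equivalence. It decreases size unless $d = c$. ∎

The tool most used in [15] for establishing superirredundancy is substitution [15, Lemma 12]. The formula $F[\mathsf{true}/x]$ results from deleting the clauses that contain $x$ and erasing $\neg x$ from the others. The case of $\mathsf{false}$ is symmetric.

**Lemma 3.** *Let $c \in F$ not mention $x$, and let $c \vee \neg x \notin F$. If $c$ is superirredundant in $F[\mathsf{true}/x]$, it is superirredundant in $F$.*

*Proof.* Let $M$ be a witness of $c$ in $F[\mathsf{true}/x]$. This formula does not mention $x$, so $x$ can be taken true in $M$. The two formulae agree whenever $x$ is true, which gives (b) for $F$. A clause of $F$ that is false in $M$ becomes $c$ when $\neg x$ is erased. It is not $c \vee \neg x$, so it is $c$. This gives (a). ∎

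## 4 Splitting a clause

Let $F$ contain $c_1 \vee c_2$ and not mention $x$. Splitting this clause on $x$ produces

$$F' = (F \setminus \{c_1 \vee c_2\}) \cup \{c_1 \vee x,\ c_2 \vee \neg x\}.$$

Every model of $F'$ satisfies $F$. A model of $F$ becomes a model of $F'$ by setting $x$ to false if $c_1$ is true, or to true if $c_2$ is true. The two formulae thus have the same models apart from the value of $x$. Witnesses carry over in the same way, by choosing a value for $x$.

### 4.1 The two parts

The following is the contrapositive of [15, Lemma 16]. The statement for $c_2 \vee \neg x$ is symmetric.

**Lemma 4.** *If $c_1 \notin F$ and $c_1$ is superirredundant in $F \cup \{c_1\}$, then $c_1 \vee x$ is superirredundant in $F'$.*

*Proof.* Let $M$ be a witness of $c_1$ in $F \cup \{c_1\}$, with $x$ taken false. Since $c_1 \notin F$, it satisfies $F$, and therefore $c_2$. The only clause of $F'$ it falsifies is $c_1 \vee x$.

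For $l \in c_1$, the assignment $M^l$ satisfies $F$, $c_1$ and $\neg x$. The assignment $M^x$ satisfies $F$, $c_2$ and $x$. All of them satisfy $F'$, so $M$ is a witness of $c_1 \vee x$. ∎

### 4.2 The other clauses

The following is the contrapositive of [15, Lemma 17].

**Lemma 5.** *Let $c \neq c_1 \vee c_2$ be superirredundant in $F$. If $c$ resolves with at most one of $c_1$ and $c_2$, it is superirredundant in $F'$.*

*Proof.* Let $M$ be a witness of $c$ in $F$, and let $S$ comprise $M$ and all $M^l$ with $l \in c$. Every assignment in $S$ satisfies $c_1 \vee c_2$. It is enough to show that one of the two parts is true throughout $S$. A single value of $x$ then satisfies both new clauses throughout $S$, and $M$ with this value is a witness in $F'$.

By symmetry, assume that $M$ satisfies $c_1$. If $c_1$ is not true throughout $S$, it is false in some $M^l$, which then satisfies $c_2$. By Lemma 1, $\neg l \in c_1$ and $c$ resolves with $c_1$. Since $c_1 \vee c_2$ is not a tautology, $l \notin c_2$, so $M$ satisfies $c_2$ as well. By assumption $c$ does not resolve with $c_2$. By Lemma 1 again, $c_2$ is true throughout $S$. ∎

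## 5 Horn minimization

A vertex cover of a graph is a set of vertices that contains an endpoint of every edge. Deciding whether a simple undirected graph has a vertex cover of at most $h$ vertices, with $h$ part of the input, is NP-hard [12]. No other result is used in the next proof.

**Theorem 2.** *Given a Horn formula $A$ and an integer $k$, deciding whether some CNF formula $B$ satisfies $B \equiv A$ and $\|B\| \le k$ is NP-hard under polynomial-time many-one reductions. This holds even if $A$ is single-head, and whether or not $B$ is required to be Horn or single-head.*

*Proof.* Let $(V,E)$ and $h$ be an instance of vertex cover, and let $N(v)$ be the set of the neighbors of $v$. The variables are the vertices and a new variable $t$. The following instance is built in polynomial time, and $A$ is single-head:

$$A_V = \{N(v) \to v \mid v \in V\}, \qquad A = A_V \cup \{V \to t\}, \qquad k = \|A_V\| + h + 1.$$

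**From a cover to a formula.** Let $C$ be a vertex cover with $|C| \le h$. Every vertex outside $C$ has all its neighbors in $C$. A model of $A_V$ therefore makes all of $C$ true if and only if it makes all of $V$ true. Hence $A_V \cup \{C \to t\}$ is equivalent to $A$. It is single-head and has size at most $k$.

**From a formula to a cover.** Let $B$ be any CNF formula with $B \equiv A$ and $\|B\| \le k$. Write $[y_1,\dots,y_j]$ for the assignment where exactly the listed variables are false. It falsifies a definite clause when the head is listed and no variable of the body is. By inspection of $A$, the following hold for $A$ and therefore for $B$:

- $[y]$ is not a model, for every $y \in V \cup \{t\}$;
- the all-true assignment is a model, and so are $[u,v]$ and $[u,v,t]$ for every edge $uv$.

For each $y \in V \cup \{t\}$, choose a clause of $B$ that is false in $[y]$. It has no positive literal other than $y$. It has some positive literal, since the all-true assignment satisfies it. It thus has the form $P_y \to y$. The chosen clauses are distinct because their heads are.

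Let $uv$ be an edge. Since $[u,v]$ satisfies $P_v \to v$, the body $P_v$ contains $u$. Since $[u,v,t]$ satisfies $P_t \to t$, the body $P_t$ contains $u$ or $v$. Consequently, $N(v) \subseteq P_v$ for every vertex $v$, and $P_t \cap V$ is a vertex cover. Counting the literals of the chosen clauses gives

$$\|A_V\| + |P_t| + 1 \ \le\ \|B\| \ \le\ \|A_V\| + h + 1.$$

The cover $P_t \cap V$ has at most $h$ vertices. ∎

The proof determines the minimal size exactly. It is $|V| + 2|E| + \tau + 1$, where $\tau$ is the size of a smallest vertex cover. For the path in the introduction this is $3+4+1+1 = 9$, against $11$ for the formula as given. The proof also shows that $A$ already has the fewest possible clauses. All the difficulty lies in shortening one of them.

The reduction follows the plan advocated in [15], with a fixed part and a part that may shrink. Indeed, $[v]$ is a witness of $N(v) \to v$. It falsifies only this clause, and flipping one of its literals gives either the all-true assignment or $[u,v]$ for an edge $uv$. The clauses of $A_V$ are superirredundant in $A$ from the start, which is why none of them has to be split.

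## 6 Conclusions

The hardness of Horn minimization follows from one falsifying assignment per variable, two models per edge and the all-true model. The one-step criterion follows from one falsifying assignment and one model per literal of the clause. In both cases, the models near a falsifying assignment tell what a clause excluding it must contain. This replaces the analysis of the shape of derivations.

Theorem 2 is about the number of literal occurrences with no bound on the length of the clauses, as is the theorem in [15]. Hardness for the number of clauses [2], hardness for clauses of at most three literals [5] and inapproximability [7] are different known results, and are not reproved here.
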